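# Estimands in dynamic discrete choice problems under neglected heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic discrete choice models are often estimated as if all agents had the same preferences. This paper asks whether the resulting estimand lies between the smallest and the largest of the agents' coefficients and, if not, how far outside it can fall. We study dynamic logit models with one unknown utility coefficient, and measure this overshoot in units of the range of the coefficients.

We find the exact worst case for the $K$-stage policy iteration estimators, which are known to be equivalent under local misspecification. With stationary data and discount factor $\beta$, it is $\beta/(1-\beta)$ for $K=1$ and infinite for every $K\geq 2$, although it is zero for the nested fixed point estimator. We also find the exact worst case for nonstationary data.

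Finally, we propose a convex estimator based on $K$ value iterations. With stationary data, it has the same local asymptotic distribution as the policy iteration estimators, and its worst-case overshoot is exactly $\beta^K/(1-\beta^K)$.

**Keywords:** dynamic discrete choice, unobserved heterogeneity, global misspecification, pseudo-true parameter, sign reversal.

**JEL Classification Codes:** C13, C25, C61

## 1 Introduction

This paper studies what the standard estimators of a dynamic discrete choice model estimate when agents have different utility coefficients and the researcher fits a common one. A minimal requirement is that the estimand be a convex average of the agents' coefficients. Otherwise, the researcher could report a negative coefficient for a population in which every coefficient is positive.

The question is prompted by Bugni and Ura (2019), hereafter BU. They study the $K$-stage pseudo-likelihood ($K$-ML) estimators of Aguirregabiria and Mira (2002) under misspecification that vanishes with the sample size, and neglected heterogeneity is one of their examples. They show that the asymptotic distribution is the same for every $K$, and conclude that the choice of $K$ cannot mitigate misspecification. They set aside non-vanishing misspecification, partly because the pseudo-true parameters have no known relation to the structural ones. We determine that relation for neglected heterogeneity.

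Define the *overshoot* of an estimand as its distance from the interval spanned by the agents' coefficients, divided by the length of that interval. We compute its supremum over all finite state and action spaces, transition laws, utilities linear in the coefficient, and distributions of types. The answer depends on the discount factor $\beta$ and on an index $\kappa\geq1$ of nonstationarity, which equals one for stationary data.

| Estimand | $\beta\kappa<1$ | $\beta\kappa=1$ | $\beta\kappa>1$ |
|---|---|---|---|
| 1-ML | $\beta\kappa/(1-\beta\kappa)$ | $\infty$ | $\infty$ |
| $K$-ML, any $K\geq2$ | $\infty$ | $\infty$ | $\infty$ |
| Nested fixed point (NFXP) | $0$ | $0$ | $\infty$ |

*Table 1: Worst-case overshoot. Every entry is exact.*

There are three main findings. First, the 1-ML estimator, which is the pseudo-likelihood version of Hotz and Miller (1993), obeys a sharp universal bound. With stationary data and positive coefficients, its sign is guaranteed if and only if the ratio of the smallest to the largest coefficient is at least $\beta$.

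Second, one more iteration destroys this guarantee, and no number of further iterations restores it. There are stationary five-state economies in which the 1-ML estimand barely overshoots and the NFXP estimand of Rust (1987) does not overshoot, while all $K$-ML estimands with $K\geq2$ are close to an arbitrary wrong value.

Third, a different iteration does mitigate the misspecification. We propose an estimator based on $K$ value iterations. With stationary data, its worst-case overshoot is exactly $\beta^K/(1-\beta^K)$, yet the local asymptotics of BU cannot distinguish it from $K$-ML.

The upper bounds come from a single convexity inequality and hold for heterogeneity of any size. The lower bounds use economies with nearly deterministic choices, so they describe what can be guaranteed and not what is typical. We restrict attention to a scalar coefficient because, for vectors, no such guarantee exists even in static logit models (Remark 5.1).

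Several literatures are related. White (1982) gives the general theory of pseudo-true parameters. The convex average requirement is familiar from Imbens and Angrist (1994) and de Chaisemartin and D'Haultfœuille (2020). Under correct specification, Kasahara and Shimotsu (2008) show that iterating brings $K$-ML closer to maximum likelihood at higher order, and Bugni and Bunting (2021) study the role of $K$ in games. Arcidiacono and Miller (2011) and Chen, Kasahara and Shimotsu (2026) estimate models with latent types, and the latter find large empirical effects of ignoring them. Liu and Lin (2026, Section 7.2) observe that pooled choice probabilities need not correspond to any homogeneous type, but state no theorem for this case. We know of no earlier bounds like those in Table 1 for $K$-ML.

Two ingredients are borrowed. The zeros in Table 1 follow quickly from the convexity that underlies maximum causal entropy inverse reinforcement learning (Ziebart, Bagnell and Dey, 2010; Zeng, Hong and Garcia, 2022). The idea of applying a fixed point mapping several times within an estimation criterion appears in Kasahara and Shimotsu (2012, 2018), although our criterion differs from theirs.

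Section 2 defines the model and the estimands. Section 3 gives a general inequality, and Section 4 applies it and states the matching lower bounds. Section 5 presents examples and Section 6 concludes. Proofs are in the appendix.

Regarding notation, distributions over states are row vectors, value functions are column vectors, and vector inequalities hold coordinatewise. For conditional choice probabilities (CCPs) $P$ and $\tilde P$, $KL(P,\tilde P)$ is the column vector with entries $\sum_aP(a|x)\ln[P(a|x)/\tilde P(a|x)]$. A *line* is an affine function on $\mathbb R$.

## 2 Setup

### 2.1 The econometric model

The state space $X$ and action space $A$ are finite. The transition law $f(x'|x,a)$ and the discount factor $\beta\in(0,1)$ are known. Current utility is
$$u_\alpha(x,a)=u_0(x,a)+\alpha z(x,a)$$
plus an i.i.d. mean-zero type I extreme value shock. The functions $u_0$ and $z$ are known, and $\alpha\in\mathbb R$ is unknown.

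For CCPs $P$, let $F_P(x,x')=\sum_aP(a|x)f(x'|x,a)$. For $V\in\mathbb R^X$, write $v(x,a)=u_\alpha(x,a)+\beta\sum_{x'}f(x'|x,a)V(x')$ and define
$$T_\alpha V(x)=\ln\sum_ae^{v(x,a)},\qquad T^P_\alpha V(x)=\sum_aP(a|x)[v(x,a)-\ln P(a|x)].$$
Let $\Lambda_\alpha(V)$ be the logit CCPs with indices $v$. Direct calculation gives
$$T_\alpha V-T^P_\alpha V=KL(P,\Lambda_\alpha(V))\geq0.\tag{2.1}$$

Both operators are monotone $\beta$-contractions. Their fixed points are the value function $V_\alpha$ and the policy valuation $\varphi_\alpha(P)$, respectively. The model's CCPs are $P_\alpha=\Lambda_\alpha(V_\alpha)$, and the policy iteration mapping is $\Psi_\alpha=\Lambda_\alpha\circ\varphi_\alpha$.

The following facts are standard. Part (b) is a form of the performance difference identity of Kakade and Langford (2002).

**Lemma 2.1.** For all CCPs $P$ and $K\geq1$:

- (a) $T_\alpha\varphi_\alpha(P)-\varphi_\alpha(P)=KL(P,\Psi_\alpha(P))$.
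- (b) $(I-\beta F_P)(V_\alpha-\varphi_\alpha(P))=KL(P,P_\alpha)$.
- (c) $\varphi_\alpha(P)\leq T_\alpha\varphi_\alpha(P)\leq T_\alpha^K\varphi_\alpha(P)\leq V_\alpha$.
- (d) As functions of $\alpha$, $\varphi_\alpha(P)$ is affine, while $T^K_\alpha\varphi_\alpha(P)$ and $V_\alpha$ are convex and real analytic.

**Assumption 1.** The map $\alpha\mapsto P_\alpha$ is injective.

### 2.2 Neglected heterogeneity

Every agent follows the model, but with her own coefficient $t$, which we call her type.

**Assumption 2.** The types form a finite set with minimum $\underline\alpha$, maximum $\bar\alpha$, and range $\Delta=\bar\alpha-\underline\alpha>0$. Type $t$ has share $\tau_t>0$ and a strictly positive state distribution $m_t$. The researcher observes $n$ i.i.d. draws from
$$\Pi^*(a,x,x')=\sum_t\tau_t\,m_t(x)\,P_t(a|x)\,f(x'|x,a).$$

Let $m^*$ and $P^*$ be the state distribution and the CCPs implied by $\Pi^*$, and let $F_t=F_{P_t}$.

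**Assumption 3.** For a given $\kappa\geq1$, $m_tF_t\leq\kappa m_t$ for every type $t$.

Assumption 3 always holds for some $\kappa$. The case $\kappa=1$ says that each type is observed in its steady state, a common treatment of initial conditions (Aguirregabiria and Mira, 2007; Chen, Kasahara and Shimotsu, 2026). An *economy* is a specification that satisfies Assumptions 1–3, and it is *stationary* if $\kappa=1$.

Up to a constant, the negative population pseudo-likelihood is
$$L(\alpha,P)=m^*KL(P^*,\Psi_\alpha(P)).$$
Starting from $P^0=P^*$, the $K$-ML estimands are defined by
$$\alpha^{K\text{-ML}}=\arg\min_{\alpha}L(\alpha,P^{K-1}),\qquad P^K=\Psi_{\alpha^{K\text{-ML}}}(P^{K-1}).\tag{2.2}$$
An NFXP estimand is a minimizer of $m^*KL(P^*,P_\alpha)$. We also introduce the *$K$-step value iteration* estimand,
$$\alpha^{K\text{-VI}}=\arg\min_\alpha\ m^*\big[T^K_\alpha\varphi_\alpha(P^*)-\varphi_\alpha(P^*)\big].\tag{2.3}$$
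Its criterion is the average gain from acting optimally for $K$ periods before returning to the observed behavior. By Lemma 2.1(a), 1-VI and 1-ML coincide.

The corresponding estimators, marked by hats, replace $(m^*,P^*)$ with sample frequencies.

**Lemma 2.2.** Under Assumptions 1–2, $L(\cdot,P)$ has a positive second derivative and a unique minimizer for every $P$. For every $K$, the estimands (2.2) and (2.3) exist, are unique, and are the probability limits of their estimators.

## 3 General result for convex criteria

This section bounds the minimizer of a criterion that is an average of type-specific terms.

**Assumption 4.** There are $\gamma\in(0,1)$, convex differentiable functions $\ell_t:\mathbb R\to[0,\infty)$, and lines $h_t$ such that:

- (a) $\ell_t(t)\leq h_t(t)$ for every type $t$.
- (b) $\ell_t(\alpha)\geq(1-\gamma)h_t(\alpha)$ for every type $t$ and every $\alpha$.
- (c) $\sum_t\tau_th_t$ is a negative constant.

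**Theorem 3.1 (General result).** Under Assumption 4, every minimizer of $\sum_t\tau_t\ell_t$ belongs to the open interval
$$\mathcal J(\gamma)=\Big(\underline\alpha-\frac{\gamma}{1-\gamma}\Delta,\ \ \bar\alpha+\frac{\gamma}{1-\gamma}\Delta\Big).$$

In a static model, each type's contribution to the likelihood is maximized at its own coefficient, so the estimand cannot overshoot. That argument fails for CCP estimators, because they evaluate each type's future under the pooled behavior $P^*$. Assumption 4 replaces it. In our applications, $h_t(\alpha)$ measures what an agent with coefficient $\alpha$ gains by switching permanently from $P^*$ to $P_t$. The full gain bounds $\ell_t$ from above at $\alpha=t$, and a fraction $1-\gamma$ of it bounds $\ell_t$ from below everywhere. The slopes of these gains cancel because $P^*$ is the average behavior.

## 4 Applications of the general result

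### 4.1 $K$-ML estimators

The next three theorems establish the three rows of Table 1.

**Theorem 4.1 (1-ML).** Fix $\beta$, $\kappa$, and $\underline\alpha<\bar\alpha$.

- (a) If $\beta\kappa<1$, then $\alpha^{1\text{-ML}}\in\mathcal J(\beta\kappa)$ in every economy. Each endpoint is approached by economies with two types and three actions.
- (b) If $\beta\kappa\geq1$, then $\alpha^{1\text{-ML}}$ is unbounded above and below across economies.

For $\kappa=1$, the lower endpoint is $(\underline\alpha-\beta\bar\alpha)/(1-\beta)$. This gives the sign condition in the introduction.

**Theorem 4.2 ($K$-ML, $K\geq2$).** Fix $\beta$, two types $\underline\alpha<\bar\alpha$ with any positive shares, a number $b\notin[\underline\alpha,\bar\alpha]$, and $\varepsilon>0$. There is a stationary economy with these types, five states, and five actions in which $\alpha^{1\text{-ML}}$ is within $\varepsilon$ of $[\underline\alpha,\bar\alpha]$ and
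$$|\alpha^{K\text{-ML}}-b|<\varepsilon\quad\text{for every }K\geq2.$$

The two types may be arbitrarily close, and one of them may be arbitrarily rare. This does not contradict BU, who hold the model fixed as the misspecification vanishes. It shows that their invariance to $K$ is not uniform over models.

**Theorem 4.3 (NFXP).** Fix $\beta$, $\kappa$, and $\underline\alpha<\bar\alpha$.

- (a) If $\beta\kappa\leq1$, the NFXP estimand exists, is unique, and belongs to $[\underline\alpha,\bar\alpha]$ in every economy.
- (b) If $\beta\kappa>1$, there are economies in which NFXP estimands exist and all of them are arbitrarily far from $[\underline\alpha,\bar\alpha]$.

**Remark 4.1.** The mapping $\Psi_\alpha$ has the unique fixed point $P_\alpha$, where its Jacobian is zero (Aguirregabiria and Mira, 2002, Propositions 1–2). Hence any fixed point of (2.2) solves the NFXP first order condition. In a stationary economy that criterion is convex, so the solution is the NFXP estimand. The iterates in Theorem 4.2 therefore never settle exactly. However, from $K=2$ onward they differ by less than $2\varepsilon$, so a stopping rule that monitors only $\alpha$ can accept them.

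### 4.2 $K$-VI estimators

Policy iteration carries over continuation behavior that was chosen at earlier parameter values, and this drives Theorem 4.2. The $K$-VI criterion reoptimizes at each candidate value. It requires one policy valuation and then $K$ Bellman updates per evaluation, and it is convex in every sample.

**Theorem 4.4 ($K$-VI).** Fix $\beta$, $K\geq1$, and $\underline\alpha<\bar\alpha$. In every stationary economy, $\alpha^{K\text{-VI}}\in\mathcal J(\beta^K)$. Each endpoint is approached by stationary economies with two types, two states, and three actions.

This protection has no first order cost in the local framework of BU.

**Theorem 4.5 (Local equivalence).** Let Assumption 1 hold. Suppose that the sample is i.i.d. from $\Pi^*_n=\Pi^*+O(n^{-\delta})$ for some $\delta>0$, where $\Pi^*$ has CCPs $P^*=P_{\alpha^*}$ and a strictly positive state distribution with $m^*F_{P^*}=m^*$. Then, for every $K$,
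$$\hat\alpha^{K\text{-VI}}-\hat\alpha^{1\text{-ML}}=O_p\big(n^{-\min\{1,2\delta\}}\big).$$

The difference vanishes at the rate $n^{\min\{1/2,\delta\}}$ used by BU, so $K$-VI inherits their limiting distribution for $K$-ML.

## 5 Examples

The following example, taken from the proof of Theorem 4.4, shows why the 1-ML estimand overshoots. Let $\beta=0.95$. An active firm can follow one of two business lines, which pay $1-\alpha/0.99$ and $100\alpha-99$ per period. It can instead exit for a lump sum of $19+0.1\alpha$, after which it rarely returns. Shocks are small relative to these payoffs.

Suppose that 99% of firms have $\alpha=0$ and 1% have $\alpha=1$. Each type earns 1 per period in its preferred line and values staying at 20, so almost nobody exits.

The pooled CCPs describe a firm that randomizes between the lines with probabilities 0.99 and 0.01. Such a firm earns zero on average, whatever $\alpha$ is, so the pooled valuation treats the future as worthless. To explain the absence of exit, the estimator makes the *current* payoff of the popular line as large as the lump sum. As shocks and re-entry vanish, the 1-ML estimand tends to
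$$-\frac{18}{0.1+1/0.99}\approx-16.2.$$
The bound in Theorem 4.1 is $-19$, and the NFXP estimand lies in $[0,1]$.

Two static examples explain the scope of our analysis.

**Remark 5.1 (Vector coefficients).** Let $x\in\{1,2\}$ be i.i.d. over time. Consider a binary choice with index $\alpha_1+(1+\varepsilon\alpha_2)1[x=2]$ and equally frequent types $(\alpha_1,\alpha_2)=(\pm1,0)$. All the estimands above fit the pooled CCPs exactly. Hence $\alpha_1=0$ and, with $\mathsf G$ the logistic function,
$$\mathsf G(1+\varepsilon\alpha_2)=[\mathsf G(0)+\mathsf G(2)]/2<\mathsf G(1).$$
The estimand of $\alpha_2$ diverges as $\varepsilon\to0$.

**Remark 5.2 (Minimum distance).** Take one state and four actions with utilities $\varepsilon\alpha$, $\lambda(\alpha-1/3)$, $\lambda(2\alpha-1)$, and $0$, where $\varepsilon>0$. Let types 0 and 1 have shares $3/4$ and $1/4$. As $\lambda\to\infty$, the first three pooled CCPs tend to $(3/8,0,1/4)$, while the model's CCPs satisfy $p_1p_3\to0$ uniformly in $\alpha$. The nearest point with $p_1p_3=0$ is $(3/8,0,0)$, which the model approaches if and only if $\alpha\to\ln(3/5)/\varepsilon$. Thus BU's identity-weighted minimum distance estimand has unbounded overshoot for every $K$.

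## 6 Conclusion

When neglected heterogeneity does not vanish, the number of iterations determines what can be guaranteed about the estimand. With stationary data, one policy iteration gives a finite bound, two or more give none, and the full solution gives a convex average of the agents' coefficients. Value iteration connects the first and last cases, with a worst case that shrinks geometrically.

These findings give a further reason for BU's advice to prefer $K=1$ to additional policy iterations. They also qualify it, because the guarantee for $K=1$ is weak when agents are patient.

## A Appendix

### A.1 Additional notation

We repeatedly use the following elementary fact. If convex functions on $\mathbb R$ converge pointwise to a coercive convex function, then their minimizers are eventually bounded, and every limit point minimizes the limit.

All constructions have two types. By an affine change of $\alpha$, we take them to be 0 and 1, with shares $1-\tau$ and $\tau$. Replacing $\alpha$ with $1-\alpha$ reflects an example, so it suffices to treat one side of $[0,1]$.

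Utility is $\lambda\bar u_\alpha$ with $\lambda$ large, and "pays" refers to $\bar u_\alpha$. There is an idle state $x_\infty$ where all actions pay zero. In stationary examples, the agent moves from $x_\infty$ to a state $x_0$ with probability $1/\lambda$. In the others, $x_\infty$ is absorbing. All remaining transitions are deterministic. Each example has a state with two actions that share a transition but differ in $z$, so Assumption 1 holds.

A bar denotes the problem with utility $\bar u_\alpha$, no shocks, and absorbing $x_\infty$. Entropy is at most $\ln|A|$ and all operators are $\beta$-contractions. Hence, as $\lambda\to\infty$:

- $V_\alpha/\lambda\to\bar V_\alpha$.
- If $P^{(\lambda)}\to P$, the intercept and slope of $\varphi_\alpha(P^{(\lambda)})/\lambda$ converge to those of $\bar\varphi_\alpha(P)$, and $T^K_\alpha\varphi_\alpha(P^{(\lambda)})/\lambda\to\bar T^K_\alpha\bar\varphi_\alpha(P)$.
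- An action whose scaled index is strictly inferior in the limit has exponentially small logit probability.

For $c\in(0,1)$, $\eta>1$, and $\sigma>0$, define
$$U_0(\alpha)=1-\frac\alpha c,\qquad U_1=-\frac{1-\tau}{\tau}U_0,\qquad E(\alpha)=\eta+\sigma\alpha,\qquad\alpha^\circ=-\frac{\eta-1}{\sigma+1/c}.\tag{A.1}$$
Then $(1-\tau)U_0+\tau U_1=0$, $\alpha^\circ<0$, and $U_0(\alpha^\circ)=E(\alpha^\circ)>1$. If $c=1-\tau$, then $U_0(0)=U_1(1)=1$ and $U_1$ has slope $1/\tau$.

In stationary examples, $x_0$ has actions $a_0,a_1$ that pay $U_0,U_1$ and remain at $x_0$. The chain is irreducible, so it has a unique stationary distribution $m_t$, which is positive. Suppose each type $t$ strictly prefers $a_t$ in the barred problem. Then departures from $x_0$ are exponentially rare and last at most $\lambda+1$ periods on average. Therefore
$$m_t(x_0)\to1,\qquad P^*(a_0|x_0)\to1-\tau,\qquad P^*(a_1|x_0)\to\tau,\qquad\varphi_\alpha(P^*)(x_0)/\lambda\to0.\tag{A.2}$$

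### A.2 Proofs of theorems

**Proof of Theorem 3.1.** Write $\ell=\sum_t\tau_t\ell_t$ and $\sum_t\tau_th_t=-C$ with $C>0$. Fix $R\geq\bar\alpha+\gamma\Delta/(1-\gamma)$. Let $s_t=1/(R-t)$, with minimum $\underline s$ and maximum $\bar s$. The condition on $R$ gives $\underline s\geq\gamma\bar s$. By convexity and Assumption 4(a),
$$\ell_t'(R)\geq s_t[\ell_t(R)-h_t(t)]=s_t[\ell_t(R)-h_t(R)]+h_t'.$$
The slopes $h_t'$ average to zero by Assumption 4(c). Hence
$$(1-\gamma)\ell'(R)\geq\sum_t\tau_ts_t[\ell_t(R)-(1-\gamma)h_t(R)]-\gamma\sum_t\tau_ts_t\ell_t(R).$$
Every summand is nonnegative, by Assumption 4(b) and $\ell_t\geq0$. Thus
$$(1-\gamma)\ell'(R)\geq(\underline s-\gamma\bar s)\,\ell(R)+\underline s(1-\gamma)C>0,$$
and $R$ is not a minimizer. The lower bound follows by reflection. ∎

**Proof of Theorem 4.1.**

*Part 1: The bound.* Let $\gamma=\beta\kappa<1$ and $\phi_\alpha=\varphi_\alpha(P^*)$. Set
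$$\ell_t(\alpha)=m_t[T_\alpha\phi_\alpha-\phi_\alpha],\qquad h_t(\alpha)=\frac{m_t[T^{P_t}_\alpha\phi_\alpha-\phi_\alpha]}{1-\beta\kappa}=\frac{m_t(I-\beta F_t)[\varphi_\alpha(P_t)-\phi_\alpha]}{1-\beta\kappa}.\tag{A.3}$$
By Lemma 2.1, $\ell_t$ is nonnegative, convex and smooth, $h_t$ is a line, and $\sum_t\tau_t\ell_t=L(\cdot,P^*)$. We verify Assumption 4.

Condition (a). We have $m_t(I-\beta F_t)\geq(1-\beta\kappa)m_t$ and $\varphi_t(P_t)=V_t\geq\phi_t$. By Lemma 2.1(c),
$$h_t(t)\geq m_t[V_t-\phi_t]\geq\ell_t(t).$$

Condition (b). This follows from (2.1).

Condition (c). Let $\mathcal I=\sum_t\tau_tm_tKL(P_t,P^*)$, which is positive by Assumptions 1–2. Since $\sum_t\tau_tm_t(x)P_t(a|x)=m^*(x)P^*(a|x)$,
$$\sum_t\tau_tm_tT^{P_t}_\alpha\phi_\alpha=m^*T^{P^*}_\alpha\phi_\alpha-\mathcal I=m^*\phi_\alpha-\mathcal I.$$
So $\sum_t\tau_th_t=-\mathcal I/(1-\beta\kappa)$, and Theorem 3.1 applies.

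*Part 2: Sharpness and part (b).* For $\kappa=1$, use the construction in the proof of Theorem 4.4 with $K=1$. Now let $\kappa>1$ and $c=1-\tau$. Choose $\eta$, $\sigma$, and an integer $D_0$ with
$$\eta+\sigma<\sum_{k=0}^{D_0}(\beta\kappa)^k.$$
The states are $1,\dots,D$ and $x_\infty=D+1$. At state $i$, actions $a_0,a_1$ pay $\kappa^iU_0,\kappa^iU_1$ and lead to $i+1$. A third action leads to $x_\infty$. It pays $\kappa^iE$ if $i\leq D-D_0$ and $-1$ otherwise. Both types have the state distribution
$$m(i)\propto\kappa^{-i},\qquad m(x_\infty)=\frac{\sum_{i\le D}m(i)}{\kappa-1},\tag{A.4}$$
which satisfies Assumption 3 under any CCPs.

Always choosing $a_t$ gives type $t$ the barred value $\kappa^i\sum_{k=0}^{D-i}(\beta\kappa)^k$ at state $i$. So $a_t$ is strictly optimal at every $i\leq D$, and $\phi_\alpha/\lambda\to0$. By Lemma 2.1(a), $L(\cdot,P^*)/\lambda$ converges to a positive multiple of
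$$(D-D_0)\max\{U_0,U_1,E\}+D_0\max\{U_0,U_1\}.$$
If $(D-D_0)\sigma>D_0/c$, its unique minimizer is $\alpha^\circ$. Finally, let $\sigma,\tau\downarrow0$ and $\eta\uparrow\sum_{k\geq0}(\beta\kappa)^k$. Then $\alpha^\circ$ tends to $-\beta\kappa/(1-\beta\kappa)$ if $\beta\kappa<1$, and to $-\infty$ otherwise. ∎

**Proof of Theorem 4.2.** Assume $b>1$. It suffices to prove the result with tolerance $2\varepsilon$ for all small $\varepsilon$.

*Part 1: The economy.* The states are $x_0,y_1,y_2,y_3,x_\infty$. Besides $a_0$ and $a_1$, state $x_0$ has actions $e_1,e_2,e_3$, where $e_i$ pays zero and leads to $y_i$. At $y_i$, the agent picks a line from a menu, is paid $1/\beta$ times that line, and moves to $x_\infty$. With entries repeated to make five actions, the menus are
$$y_1:\{E,C_1,Ng_0\},\qquad y_2:\{0,C_2,Ng_1\},\qquad y_3:\{0,C_2,Ng_2,Ng_3\}.$$
We now define these lines.

Let $s=\beta^2/4$, $\mu\in(1,1/\beta)$, $d=s(b-1)/2$, $\varepsilon<(1-\beta)d/2$, and $b^\pm=b\pm\varepsilon$. Set
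$$g_0=d-\varepsilon+s(\alpha-b^-),\qquad g_1=d+\alpha-b,$$
$$g_2=d+\mu(\alpha-b),\qquad g_3=d+\varepsilon+s(\alpha-b^+).$$
For $\alpha\leq1$, all four are at most $d+\varepsilon-s(b-1)<0$. At $b^\pm$, all four are at most $d+\mu\varepsilon$, $g_0$ and $g_1$ are at least $d-\varepsilon$, and
$$g_3>g_0=g_1>g_2\ \text{ at }b^-,\qquad g_2>g_1=g_3>g_0\ \text{ at }b^+.\tag{A.5}$$

In (A.1), take $c=1-\tau$, $\eta+\sigma<1/(1-\beta)$, and $\eta$ so close to 1 that $\alpha^\circ>-\varepsilon$. Let $p\in(0,1)$ solve $p\sigma=(1-p)/c$, and set
$$C_1=E-M\Big(\alpha-\frac{\alpha^\circ}2\Big),\qquad W_1=\frac{pC_1+(1-p)U_0}{1-\beta(1-p)},\qquad C_2=\beta W_1+U_1(2b^+-\alpha).$$
At $\alpha^\circ$, we have $C_1>E>0$ and $C_2>0$ for every $M>0$. As $M\to\infty$, the intercepts and slopes of $C_1$, $C_2$, and
$$C_1-\beta W_1=\frac{(1-\beta)C_1-\beta(1-p)U_0}{1-\beta(1-p)}$$
tend to $-\infty$. Fix $M$ so that these three lines are negative on $[0,\infty)$. Then fix $N$ so that
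$$N(d-\varepsilon)>E(b^+),\qquad N[(1-\beta)d-2\varepsilon]>U_1(b^+),\qquad\beta(N\mu+1/\tau)<N.\tag{A.6}$$
The strictly best lines in the menus are as follows.

| $\alpha$ | $y_1$ | $y_2$ | $y_3$ |
|---|---|---|---|
| $0$ or $1$ | $E$ | $0$ | $0$ |
| $\alpha^\circ$ | $C_1$ | $C_2$ | $C_2$ |
| $b^-$ | $Ng_0$ | $Ng_1$ | $Ng_3$ |
| $b^+$ | $Ng_0$ | $Ng_1$ | $Ng_2$ |

For either type, leaving $x_0$ is worth less than $1/(1-\beta)$. So (A.2) holds.

*Part 2: One stage in the limit.* Given CCPs $P$, let $Y_i$ be the $P$-average of the lines at $y_i$, and let $W(\alpha)=\bar\varphi_\alpha(P)(x_0)$. The barred indices at $x_0$ equal $\beta W$ plus
$$U_0,\quad U_1,\quad Y_1-\beta W,\quad Y_2-\beta W,\quad Y_3-\beta W.\tag{A.7}$$
Let $\lambda\to\infty$ and $P^{(\lambda)}\to P$, and perform one stage of (2.2) from $P^{(\lambda)}$. By (A.2), the $P^*$-average of (A.7) tends to zero. Hence $L(\cdot,P^{(\lambda)})/\lambda$ converges pointwise to the maximum of (A.7), which is coercive. The outcomes of the stage are thus bounded, and every limit point $(\tilde\alpha,\tilde P)$ has three properties:

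1. $\tilde\alpha$ minimizes the maximum of (A.7).
2. At $x_0$ and at each $y_i$, $\tilde P$ uses only lines that are maximal at $\tilde\alpha$.
3. The $\tilde P$-average slope of (A.7) is zero.

The last property is the limit of the first order condition
$$\sum_xm^*(x)\sum_a\big[\Psi_\alpha(P^{(\lambda)})(a|x)-P^*(a|x)\big]\,\dot v(x,a)/\lambda=0,$$
where $\dot v$ is the slope of the logit index. Call any pair with these properties a *successor* of $P$. If the maximal lines of (A.7) at some point have slopes of both signs, that point is the only possible $\tilde\alpha$.

*Part 3: The successors.* Let $S$ be the compact set of CCPs that choose $Ng_0,Ng_1,Ng_2$ at $y_1,y_2,y_3$ and satisfy $P(a_0|x_0)=P(e_1|x_0)=0$ and $P(a_1|x_0)\leq1/2$.

Stage 1. The limit of $P^*$ has $(Y_1,Y_2,Y_3)=(E,0,0)$ and $W=0$. Its successors have $\tilde\alpha=\alpha^\circ$, and choose $e_1$ and $a_0$ with probabilities $p$ and $1-p$. They therefore have $(Y_1,Y_2,Y_3)=(C_1,C_2,C_2)$ and $W=W_1$.

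Stage 2. The maximal lines of (A.7) at $b^+$ are now $U_1(\alpha)$ and two copies of $U_1(2b^+-\alpha)$, which have opposite slopes. So $\tilde\alpha=b^+$, $\tilde P(a_1|x_0)=1/2$, and $\tilde P\in S$.

Later stages. For any $P$, $W$ is a convex combination of $U_0/(1-\beta)$, $U_1/(1-\beta)$, and the $Y_i$. By (A.6), $W\leq N(d+\mu\varepsilon)$ at $b^\pm$. Therefore
$$Ng_1-\beta W\geq N[(1-\beta)d-2\varepsilon]>\max\{U_0,U_1\}\quad\text{at }b^\pm.\tag{A.8}$$
Now let $P\in S$ and $q=P(a_1|x_0)$. For some $\nu\in[1,\mu]$, the slope of $W$ is
$$W'=\frac{q/\tau+(1-q)N\nu}{1-\beta q}\in\Big[\frac N2,\ N\mu+\frac1\tau\Big].$$
Thus $\omega=\beta W'/N$ satisfies $s<\beta\omega<\omega<1$.

By (A.5) and (A.8), the maximal lines of (A.7) at $b^-$ are those of $e_1$ and $e_2$. Their slopes are $N(s-\omega)<0$ and $N(1-\omega)>0$. So every successor has $\tilde\alpha=b^-$, uses only $e_1$ and $e_2$ at $x_0$, and has $(Y_1,Y_2,Y_3)=N(g_0,g_1,g_3)$. By property 3, its line $W$ has slope $N\omega$.

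In the following stage, the maximal lines at $b^+$ are those of $e_2$ and $e_3$. Their slopes are $N(1-\beta\omega)>0$ and $N(s-\beta\omega)<0$. So every successor has $\tilde\alpha=b^+$ and belongs to $S$ again.

*Part 4: One economy for all $K$.* By Parts 2–3, as $\lambda\to\infty$,
$$\alpha^{1\text{-ML}}\to\alpha^\circ,\qquad\alpha^{2\text{-ML}}\to b^+,\qquad\operatorname{dist}(P^2,S)\to0.$$
We claim that there are $r>0$ and $\lambda_0$ with the following property. If $\lambda\geq\lambda_0$ and $\operatorname{dist}(P,S)\leq r$, then two stages from $P$ give parameters within $\varepsilon$ of $b^-$ and $b^+$, and final CCPs within $1/\lambda$ of $S$.

Otherwise, there is a sequence of counterexamples with $\lambda\to\infty$ and $\operatorname{dist}(P,S)\to0$. Pass to a subsequence along which the initial CCPs and both outcomes converge. By Parts 2–3, the parameters converge to $b^-$ and $b^+$. In the second stage, the actions $a_0,a_1,e_1$ and all menu entries other than $Ng_0,Ng_1,Ng_2$ are strictly inferior in the limit. The final CCPs are therefore exponentially close to $S$, a contradiction.

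Fix $\lambda\geq\max\{\lambda_0,1/r\}$ large enough that $|\alpha^{1\text{-ML}}-\alpha^\circ|<\varepsilon$, $|\alpha^{2\text{-ML}}-b^+|<\varepsilon$, and $\operatorname{dist}(P^2,S)\leq r$. Applying the claim repeatedly gives $|\alpha^{K\text{-ML}}-b|<2\varepsilon$ for all $K\geq2$. ∎

**Proof of Theorem 4.3.**

*Part (a).* Up to a constant, the criterion is $\sum_t\tau_tm_tKL(P_t,P_\alpha)$. By Lemma 2.1(b),
$$m_tKL(P_t,P_\alpha)=m_t(I-\beta F_t)[V_\alpha-\varphi_\alpha(P_t)].$$
This is convex because $m_t(I-\beta F_t)\geq0$. It is nonnegative and vanishes only at $\alpha=t$, so it strictly decreases before $t$ and strictly increases after $t$. Hence the sum attains its minimum, and only within $[\underline\alpha,\bar\alpha]$. A nonconstant convex analytic function has at most one minimizer.

*Part (b).* Fix $b>2$ and $\tau=1/2$. The states are $0,\dots,D$ and $x_\infty$, with distribution (A.4). There are three actions.

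- At state 0, action 1 pays zero and leads to state 1. Actions 2 and 3 pay $\alpha-1/2$ and $1/4$ and lead to $x_\infty$.
- At states $1,\dots,D-1$, all actions pay zero and lead to the next state.
- At state $D$, action 1 pays $\beta^{-D}(1/2-\alpha)$, the others pay $\beta^{-D}(2\alpha-b-1/2)$, and all lead to $x_\infty$.

The barred value of action 1 at state 0 is $w(\alpha)=\max\{1/2-\alpha,\ 2\alpha-b-1/2\}$. At state 0, type 0 strictly prefers action 1 and type 1 strictly prefers action 2. At state $D$, both strictly prefer action 1.

Let $\bar v_\alpha$ denote the barred optimal action values. Since $0\leq V_\alpha-\lambda\bar V_\alpha\leq\ln|A|/(1-\beta)$, the criterion divided by $\lambda$ equals
$$\sum_{x,a}m(x)P^*(a|x)\,[\bar V_\alpha(x)-\bar v_\alpha(x,a)]+O(1/\lambda),\tag{A.9}$$
uniformly in $\alpha$. Define
$$G(\alpha)=\max\{w(\alpha),\ \alpha-\tfrac12,\ \tfrac14\}-\tfrac12[w(\alpha)+\alpha-\tfrac12].$$
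This function is continuous, nonnegative and coercive. It vanishes only if $w(\alpha)=\alpha-1/2\geq1/4$, that is, only at $b$.

All summands in (A.9) are nonnegative. For large $\lambda$, (A.9) is therefore at least $m(0)G(\alpha)/2-O(1/\lambda)$, so minimizers exist. At $\alpha=b$, it converges to $m(0)(2b-1)(\beta\kappa)^{-D}$. Hence, for large $\lambda$, every minimizer satisfies
$$G(\alpha)\leq3(2b-1)(\beta\kappa)^{-D}.$$
Taking $D$ large places all minimizers near $b$, which was arbitrary. ∎

**Proof of Theorem 4.4.**

*Part 1: The bound.* Use $h_t$ from (A.3) with $\kappa=1$, so that $h_t(\alpha)=m_t[\varphi_\alpha(P_t)-\phi_\alpha]$. Set $\ell_t(\alpha)=m_t[T^K_\alpha\phi_\alpha-\phi_\alpha]$ and $\gamma=\beta^K$. Conditions (a) and (c) of Assumption 4 follow as in the proof of Theorem 4.1. For (b), monotonicity and (2.1) give
$$T^K_\alpha\phi_\alpha-\phi_\alpha\geq(T^{P_t}_\alpha)^K\phi_\alpha-\phi_\alpha=(I-\beta^KF_t^K)[\varphi_\alpha(P_t)-\phi_\alpha].$$
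Multiplying by $m_t=m_tF_t^K$ yields $\ell_t\geq(1-\beta^K)h_t$. Theorem 3.1 applies.

*Part 2: Sharpness.* The states are $x_0$ and $x_\infty$. Besides $a_0$ and $a_1$, state $x_0$ has an action that pays $E$ and leads to $x_\infty$. Let $B_k=(1-\beta^k)/(1-\beta)$. In (A.1), choose
$$\eta<\frac1{1-\beta},\qquad\sigma>\frac{B_{K-1}}{c\,\beta^{K-1}},$$
and then $\tau$ so small that $U_1(1)/(1-\beta)>\eta+\sigma$. Each type $t$ strictly prefers $a_t$. By (A.2), the criterion divided by $\lambda$ converges to the convex function $(\bar T^K_\alpha0)(x_0)$.

For $\alpha\leq0$, we have $U_1<0$ and $U_0\geq1>(1-\beta)E$. Exit before the last of the $K$ periods is then suboptimal, so
$$(\bar T^K_\alpha0)(x_0)=B_{K-1}U_0+\beta^{K-1}\max\{U_0,E\}.$$
Its slope is negative before $\alpha^\circ$ and positive on $(\alpha^\circ,0)$. By convexity, $\alpha^\circ$ is the unique minimizer on $\mathbb R$, and $\alpha^{K\text{-VI}}\to\alpha^\circ$. Finally, let $c\to1$, $\eta\to1/(1-\beta)$, and $\sigma\to B_{K-1}/\beta^{K-1}$. Then
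$$\alpha^\circ\to-\frac{\beta}{1-\beta}\cdot\frac{\beta^{K-1}}{B_K}=-\frac{\beta^K}{1-\beta^K}.$$
∎

**Proof of Theorem 4.5.** Let $L_K(\alpha,m,P)$ be the criterion (2.3) evaluated at $(m,P)$, and let $\psi_k=\Lambda_\alpha(T^{k-1}_\alpha\varphi_\alpha(P))$. Iterating (2.1) gives
$$L_K=\sum_{k=1}^K\beta^{K-k}\,mF_P^{K-k}\,KL(P,\psi_k).$$
The smooth function $T^{k-1}_\alpha\varphi_\alpha(P)-\varphi_\alpha(P)$ is nonnegative and vanishes at the interior point $(\alpha^*,P^*)$, so its derivative vanishes there. Hence all the $\psi_k$ have the value $P^*$ and the same derivative at that point. It follows that the $KL(P,\psi_k)$ share a second order Taylor polynomial, which has no constant or linear term. Since $m^*F_{P^*}=m^*$, the functions $L_K$ and $B_KL_1$ agree to second order at $(\alpha^*,m^*,P^*)$.

As in the proof of Lemma 2.2, $\partial^2L_1/\partial\alpha^2>0$. By convexity and the implicit function theorem, the minimizers of $L_K$ and $L_1$ are smooth functions of $(m,P)$ near $(m^*,P^*)$, with the same value and derivative there. Their difference is thus $O(\|(m,P)-(m^*,P^*)\|^2)$. The sample frequencies are within $O_p(n^{-\min\{1/2,\delta\}})$ of $(m^*,P^*)$, which gives the result. ∎

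### A.3 Proofs of lemmas

**Proof of Lemma 2.1.** Parts (a) and (b) are (2.1) with $V=\varphi_\alpha(P)$ and $V=V_\alpha$. Part (c) follows from (a), monotonicity, and $T^K_\alpha\varphi_\alpha(P)\to V_\alpha$.

For (d), $\varphi_\alpha(P)$ solves a linear system whose right side is affine in $\alpha$. The log-sum-exp of convex analytic functions is convex and analytic, which covers $T^K_\alpha\varphi_\alpha(P)$. The limit $V_\alpha$ is convex. It is analytic by the analytic implicit function theorem, since $I-\beta F_{P_\alpha}$ is invertible. ∎

**Proof of Lemma 2.2.** The logit indices of $\Psi_\alpha(P)$ are affine in $\alpha$. Their slopes $\dot v(x,a)$ have $P$-average $\dot\varphi(x)$, the slope of $\varphi_\alpha(P)(x)$. Suppose $\dot v(x,\cdot)$ were constant for every $x$. Then
$$z(x,a)+\beta\sum_{x'}f(x'|x,a)\dot\varphi(x')=\dot\varphi(x)\quad\text{for all }(x,a).$$
This implies $V_\alpha=V_0+\alpha\dot\varphi$ and $P_\alpha=P_0$, contradicting Assumption 1.

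So the slopes differ at some state. The second derivative of $L(\cdot,P)$ is the $m^*$-average of their variances under $\Psi_\alpha(P)$, and is positive. Since $m^*$ and $P^*$ are strictly positive, $L(\cdot,P)$ is also coercive. The $K$-VI criterion is convex, analytic, and at least $L(\cdot,P^*)$, so it too has a unique minimizer.

By the fact on convex functions in Section A.1 and induction on $K$, all these estimands are continuous in $(m^*,P^*)$. The law of large numbers completes the proof. ∎
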